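# Fully Dynamic Spectral Sparsification of Hypergraphs with Static Size and Worst-Case Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maintain a $(1\pm\varepsilon)$-spectral sparsifier of a weighted $n$-vertex hypergraph of rank $r$ under hyperedge insertions and deletions. The algorithms of Goranci and Momeni (2025) and of Khanna, Li and Putterman (2025) have amortized update times, and their sparsifiers are larger than those of static constructions. We maintain a sparsifier with $O(n\varepsilon^{-2}\log n\log r)$ hyperedges, which is the static bound of Jambulapati, Liu and Sidford and of Lee. The update time is $r\operatorname{polylog}(mW)$ in the *worst case* and does not depend on $\varepsilon$. Here $m$ bounds the number of hyperedges and $W$ their weight ratio. Each update changes only $\operatorname{polylog}(mW)$ hyperedges of the sparsifier. As in the earlier work, the adversary is oblivious. The main ingredient is a set of leverage score overestimates with sum $O(n)$, of which each deletion invalidates only polylogarithmically many.

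## 1 Introduction

A spectral sparsifier replaces a graph by a small reweighted subgraph with almost the same Laplacian quadratic form [ST11, SS11, BSS12]. Soma and Yoshida [SY19] extended this notion to hypergraphs. After a sequence of improvements [BST19, KKTY21], Jambulapati, Liu and Sidford [JLS23] and Lee [Lee23] showed that $O(n\varepsilon^{-2}\log n\log r)$ hyperedges suffice. The construction of [JLS23] takes nearly linear time.

Goranci and Momeni [GM25] considered hypergraphs that change by insertions and deletions. Up to factors polynomial in $\log(mW)$ and $\varepsilon^{-1}$, they obtained size $nr^3$ and amortized update time $r^4$. Khanna, Li and Putterman [KLP25] obtained size $n$ and amortized update time $r$, up to factors of the same kind. Both algorithms repeatedly peel off bundles of spanners. This adds several logarithmic factors to the size, and a single update can force the whole structure to be rebuilt. *Can a sparsifier of the static size be maintained so that every update takes time nearly linear in $r$?*

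We show that it can.

**Theorem 1.1.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Let $H$ be an initially empty $n$-vertex hypergraph that undergoes any number of hyperedge insertions and deletions, chosen by an oblivious adversary. Suppose that $H$ always has at most $m$ hyperedges, where $m\ge n$, rank at most $r$, and weight ratio at most $W$. There is an algorithm that maintains a reweighted sub-hypergraph $\tilde H$ such that, after any given update, with probability at least $1-\delta$, $\tilde H$ is a $(1\pm\varepsilon)$-spectral hypersparsifier of $H$ of size*
$$O\big(n\varepsilon^{-2}(\log n\log r+\log(1/\delta))\big).$$
*Every update changes at most $\operatorname{polylog}(mW/\delta)$ hyperedges or weights of $\tilde H$ and takes worst-case time*
$$r\cdot\operatorname{polylog}(mW/\delta).$$

With $\delta=1/\operatorname{poly}(n)$, the size is $O(n\varepsilon^{-2}\log n\log r)$, whatever $m$ and $W$ are, and the guarantee holds throughout any $\operatorname{poly}(n)$ updates. The update time is optimal up to the polylogarithmic factor, since an inserted hyperedge has to be read. The dependence on $W$ can also be moved from the time to the size, where it appears in [GM25].

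**Corollary 1.2.** *In the same setting, with $\delta=1/\operatorname{poly}(m)$, one can achieve size $O(n\varepsilon^{-2}\log(mW)\log r)$ with worst-case update time $r\operatorname{polylog}m$.*

| | Size | Update time |
|---|---|---|
| [GM25] | $O(nr^3\varepsilon^{-2}\log^2m\log^5n\log W)$ | $O(r^4\varepsilon^{-2}\log^2m\log^5n\log r)$, amortized |
| [KLP25], weights suppressed | $n\operatorname{poly}(\log m,\varepsilon^{-1})$ | $r\operatorname{poly}(\log m,\varepsilon^{-1})$, amortized |
| Theorem 1.1 | $O(n\varepsilon^{-2}\log n\log r)$ | $r\operatorname{polylog}(mW)$, worst case |
| Corollary 1.2 | $O(n\varepsilon^{-2}\log(mW)\log r)$ | $r\operatorname{polylog}m$, worst case |

The exponent in our polylogarithmic factor is a large constant. For constant $r$ and $\varepsilon$, the amortized time of [GM25] has a smaller one.

### 1.1 Technical Overview

Following [KKTY21, JLS23, Lee23], we spread the weight of each hyperedge over pairs of its vertices. The effective resistances of the resulting graph give each hyperedge $e$ a value $z_e$, and sampling in proportion to these values yields a sparsifier. To get the static size we need $\sum_ez_e=O(n)$, so we can lose only constant factors in the resistances.

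Our decremental structure computes the values once and never changes them. After a deletion, it gives up the values of a few hyperedges, which become *uncovered*. An uncovered hyperedge continues to supply conductance for the others. Uncovering therefore never causes a cascade.

To decide what to uncover, we decompose the graph into expanders. We show that if short random walks from $u$ and $v$ rarely meet a deleted edge, then the resistance between $u$ and $v$ has at most tripled. The remaining graph need not be an expander, or even connected. We monitor this condition with walks sampled in advance, and each deletion meets only polylogarithmically many of them.

Uncovering every hyperedge at a damaged vertex $v$ would cost an extra factor $r$, because $v$ may receive only a $1/r$ share of each. Instead we uncover a few of them and use their full weight to attach $v$ to undamaged vertices. This keeps the other values at $v$ valid.

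We use the structure twice. Applied to dyadic blocks of the update history, it gives a fully dynamic sparsifier that is too large by a polylogarithmic factor. Applied to that sparsifier, it removes this factor.

### 1.2 Related Work

For graphs, Abraham et al. [ADKKP16] maintain spectral sparsifiers in polylogarithmic amortized time. Bernstein et al. [BBG+22] obtain subpolynomial worst-case time by pruning expanders and reinserting the pruned edges. Our treatment of uncovered hyperedges follows that pattern, but we need no pruning. More recent work gives worst-case expander pruning [MPS25] and graph sparsifiers against adaptive adversaries [ASR26]. Dynamic directed hypergraphs are studied in [FGM25].

A preprint of Liu and Zhang [LZ26] claims that the factor $\log r$ can be removed from the static bound. We do not rely on it. That factor enters our size only through Proposition 2.4, so any improvement of the proposition carries over.

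Several of our tools come from earlier work. Replacing hyperedges by stars is from [KKTY21], and reweighting the stars for $O(\log r)$ rounds adapts [JLS23]. Greedy forest packings go back to [NI92], and rebuilding in the background to [OvL81]. Stored random walks were used for dynamic resistances in [DGGP19]. Short walks estimate resistances in static expanders in [LS23], and in dynamic graphs that remain expanders in [PSYZ26].

## 2 Preliminaries

A hypergraph $H=(V,E,w)$ has positive weights and hyperedges with between $2$ and $r$ vertices. Every insertion creates a new hyperedge, which is afterwards referred to by a pointer. The bounds $m,r,W$ are known in advance, and arithmetic takes unit time. Logarithms have base $2$. The notation $\tilde O$ hides factors polynomial in $\log(mW/\delta)$ and no dependence on $\varepsilon$.

**Spectral Hypergraph Sparsification.** The energy of $x\in\mathbb R^V$ is $Q_H(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2$. A reweighted sub-hypergraph $\tilde H$ is a *$(1\pm\varepsilon)$-spectral hypersparsifier* of $H$ if $(1-\varepsilon)Q_{\tilde H}(x)\le Q_H(x)\le(1+\varepsilon)Q_{\tilde H}(x)$ for all $x$.

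**Effective Resistance.** Let $G$ be a multigraph with conductances $c_g$ and Laplacian $L_G$, so that $Q_G(x)=x^\top L_Gx$. The effective resistance $R_G(u,v)$ is the least $R$ with $(x_u-x_v)^2\le R\,Q_G(x)$ for all $x$. It is infinite between different components. For an edge $g=uv$ we write $R_G(g)=R_G(u,v)$. Degrees are weighted. The following facts are classical.

**Fact 2.1.**

(a) *$R_G$ satisfies the triangle inequality, and $R_G(u,v)\ge1/\deg_G(u)$ for $u\ne v$.*

(b) *$R_G(u,v)=\sup_x\big(2(x_u-x_v)-Q_G(x)\big)$. Hence it is convex and non-increasing in the conductances.*

(c) *$R_G(u,v)$ is the minimum of $\|f\|^2=\sum_gf_g^2/c_g$ over unit flows $f$ from $u$ to $v$.*

(d) *$\sum_gc_gR_G(g)$ equals $n$ minus the number of components of $G$.*

**Underlying Graphs and Overestimates.** The next definition is that of [JLS23], except that some hyperedges may have no value.

**Definition 2.2.** An *underlying graph* of $H$ is a multigraph $G$ on $V$ in which each edge is *owned* by a hyperedge containing its endpoints, and each hyperedge $e$ owns total conductance at most $w_e$. For $U\subseteq E$, positive numbers $(z_e)_{e\in U}$ are *overestimates for $H$* if some underlying graph $G$ satisfies
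$$w_eR_G(u,v)\le z_e\qquad\text{for all }e\in U\text{ and }u,v\in e.$$
The hyperedges in $U$ are *covered*.

Every underlying graph satisfies $Q_G\le Q_H$. Overestimates remain valid if they are increased or if $U$ is made smaller.

**Lemma 2.3 (Averaging).** *Suppose we have overestimates for each of at most $\omega$ sub-hypergraphs of $H$, which carry the weights of $H$ and may overlap. Give each hyperedge covered in at least one of them $\omega$ times its smallest value. These numbers are overestimates for $H$.*

*Proof.* Add the underlying graphs and divide all conductances by $\omega$. ∎

**Proposition 2.4 (Adapted from [Lee23, JLS23]).** *Let $\lambda=C\varepsilon^{-2}(\log n\log r+\log(1/\delta))$ for a large constant $C$, and let $(z_e)_{e\in U}$ be overestimates for $H$. Let $\min\{1,\lambda z_e\}\le p_e\le1$ for $e\in U$, and $p_e=1$ otherwise. Keep each $e$ independently with probability $p_e$ and weight $w_e/p_e$. The result is a $(1\pm\varepsilon)$-spectral hypersparsifier with probability at least $1-\delta$.*

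Appendix A derives this form from Lee's chaining bound.

**Expander Decomposition.** Given a partition of the vertices of $G$ into clusters, an edge between different clusters is *cut*. Let $X$ be the subgraph of uncut edges. The *lazy walk* at a vertex $y$ crosses each edge $g$ of $X$ at $y$ with probability $c_g/(2\deg_G(y))$, and otherwise stays at $y$. It is reversible with respect to $\deg_G$.

**Lemma 2.5 ([SW19, SS11]).** *Let $G$ be a multigraph with at most $m'$ edges of equal conductance, and let $0<\alpha<1$. In time $m'\operatorname{poly}(\log(m'/\delta),1/\alpha)$, with probability at least $1-\delta$, one can compute*

1. *a partition that cuts at most $\alpha m'$ edges, such that the lazy walk has spectral gap at least $1/\operatorname{poly}(\log m',1/\alpha)$ on every cluster, and*
2. *estimates $R_X(g)\le\tilde R(g)\le2R_X(g)$ for all edges $g$ of $X$.*

Item 1 is the expander decomposition of [SW19] together with Cheeger's inequality, and item 2 is from [SS11]. Repetition reduces the failure probability to $\delta$. For item 1 one tests the gap by the power method, and for item 2 one takes medians.

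**Chernoff Bound.** Let $Y$ be a sum of independent $0/1$ variables with mean $\mu$. Then $\mathbb P[Y\le\mu/2]\le e^{-\mu/8}$, and $\mathbb P[Y\ge2\mu']\le e^{-\mu'/3}$ for every $\mu'\ge\mu$.

## 3 The Algorithm

The algorithm is built from the following decremental structure.

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le1/4$, and let $H$ have $M$ hyperedges, where $n\le M\le m$, rank at most $r$, and weight ratio at most $W$. For some $\tau=\operatorname{poly}(\log(mW/\delta),1/\eta)$, there is an algorithm with these guarantees.*

1. *In time $\tau Mr$, it computes $U\subseteq E$ and positive numbers $(z_e)_{e\in U}$ with $|E\setminus U|\le\eta M+C_0n$ and $\sum_{e\in U}z_e\le C_0n$.*
2. *It handles each deletion in time $\tau r$. In doing so it removes at most $\tau$ hyperedges from $U$, adds none, and changes no value $z_e$.*
3. *For any deletion sequence fixed in advance, with probability at least $1-\delta$, the numbers $(z_e)_{e\in U}$ are overestimates for the current hypergraph at all times.*

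*Items 1 and 2 hold for every outcome of the random choices.*

Section 3.1 computes $U$ and $z$. Section 3.2 handles deletions, which completes the proof of the lemma, and then derives Theorem 1.1.

### 3.1 Static Overestimates

Set
$$J=1+\lfloor\log W\rfloor,\quad \Lambda=\Big\lceil\frac{8J^2}{\eta}\Big\rceil,\quad k=\Big\lceil\frac{\eta M}{2n}\Big\rceil,\quad I=20\lceil\log r\rceil,\quad \Gamma=\frac{\eta M}{800J}.$$
Note that $M\le2kn/\eta$ and $kn\le\eta M/2+n\le2M$. Scale the weights so that the smallest is $1$. A hyperedge has *class* $j$ if $\Lambda^j\le w_e<\Lambda^{j+1}$, so $0\le j<J$.

Treating the classes separately would give a total of $O(nJ)$. To avoid this, we let each class borrow conductance from heavier classes through $k$ forests $F^1,\dots,F^k$ on $V$, which are initially empty.

Process the hyperedges by non-increasing weight. For a hyperedge $e$, find the first forest in which $e$ does not lie inside one component. If there is one, add to it an edge, owned by $e$, between two vertices of $e$ in different components. The components of $F^{a+1}$ always refine those of $F^a$, so this forest can be found by binary search with union–find structures.

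Let $B$ be the set of hyperedges that own a forest edge, so $|B|\le kn$. Let $E_j$ be the set of hyperedges of class $j$ outside $B$. Let $F^a_j$ consist of the edges of $F^a$ whose owners have class at least $j$. By construction, every $e\in E_j$ lies inside one component of $F^a_j$, for every $a$. Define
$$n_j=\frac1k\sum_{a=1}^k\big(|F^a_j|-|F^a_{j+2}|\big),\qquad\text{so that}\qquad\sum_jn_j\le2n.\tag{3.1}$$

For each $e\in E_j$, fix a *center* $o_e\in e$ and call the other vertices of $e$ its *leaves*. **Whenever we work within class $j$, we divide all weights by $\Lambda^j$**, so that $1\le w_e<\Lambda$ on $E_j$. We run Algorithm 1 for every class.

> **Algorithm 1: Overestimate($j$)**
>
> Give score $1$ to every pair $(e,v)$, where $e\in E_j$ and $v$ is a leaf of $e$. For each round $i=1,\dots,I$:
>
> 1. Let $\pi^i_e$ be the distribution on the leaves of $e$ proportional to their scores.
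> 2. Build a multigraph $G_i$. Each $e\in E_j$ owns a *star edge* $o_ev$ for each leaf $v$, with conductance $w_e\pi^i_e(v)$ rounded up to a multiple of $1/r$. Add all edges of $F^1_{j+2},\dots,F^k_{j+2}$, each with conductance $\Lambda^2$.
> 3. Apply Lemma 2.5 so that the cut edges have total conductance at most $\Gamma$. Let $X_i$ be the uncut subgraph and $\tilde R_i$ the estimates.
> 4. For $e\in E_j$, let $s^i_e=\sum_v\pi^i_e(v)\tilde R_i(o_ev)$, summed over the leaves whose star edge is uncut.
> 5. Call $e$ *active* if its leaves with a cut star edge have $\pi^i_e$-mass at most $1/20$. For each active $e$, double the score of $(e,v)$ if $o_ev$ is cut or $\tilde R_i(o_ev)>20s^i_e$.
>
> Set $\rho_e=\frac{400}{I}\sum_is^i_e$ and $z_e=168\,w_e\rho_e$. Let $U_j$ consist of those $e\in E_j$ that have $\rho_e<1$ and are inactive in at most $I/20$ rounds.

We set $U=\bigcup_jU_j$.

In $G_i$, a hyperedge $e\in E_j$ owns total conductance between $w_e$ and $2w_e$. The total conductance of $G_i$ is thus at most $2\Lambda M+kn\Lambda^2\le3M\Lambda^2$. In step 3 we view $G_i$ as at most $3M\Lambda^2r$ edges of conductance $1/r$. We use $\alpha=\eta/(2400J\Lambda^2)$ and failure probability $\delta/(2IJ)$. Until the proof of Lemma 3.1, we assume that all these calls succeed.

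For a leaf $v$ of $e$, call round $i$ *good for $(e,v)$* if $R_{X_i}(o_e,v)\le\rho_e$.

**Lemma 3.2.** *For every $e\in U_j$ and every leaf $v$ of $e$, at least $2I/3$ rounds are good for $(e,v)$.*

*Proof.* In a round where $e$ is active, Markov's inequality shows that the doubled leaves have mass at most $1/20+1/20$. The total score of $e$ therefore never exceeds $r\cdot1.1^I$. Hence the score of $(e,v)$ is doubled at most $\log r+I\log1.1\le I/5$ times.

In at most $I/20$ rounds $e$ is inactive, and in at most $I/20$ rounds $20s^i_e>\rho_e$. This leaves at least $0.7I$ rounds in which none of the three events occurs. In each of them, $o_ev$ is uncut and $R_{X_i}(o_e,v)\le\tilde R_i(o_ev)\le20s^i_e\le\rho_e$. ∎

The next lemma shows that the forest edges act almost as if they were contracted, although their conductance is only $\Lambda^2$.

**Lemma 3.3.** *Let $S$ be the set of star edges in $X_i$. Then $\sum_{g\in S}c_gR_{X_i}(g)\le n_j+3n/J$.*

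*Proof.* Let $K_a$ be the uncut part of $F^a_{j+2}$. At most $\Gamma\le kn/J$ forest edges are cut, so
$$\frac1k\sum_a\big(|F^a_j|-|K_a|\big)\le n_j+\frac nJ.\tag{3.2}$$
Let $Z_a$ consist of $S$ and of $K_a$ with conductances raised to $k\Lambda^2$. Then $X_i$ is the average of $Z_1,\dots,Z_k$. By (3.2) and the convexity in Fact 2.1(b), it suffices to prove, for each $a$,
$$\sum_{g\in S}c_gR_{Z_a}(g)\le|F^a_j|-|K_a|+\frac{2n}J.\tag{3.3}$$

Put $\theta=k\Lambda^2/J$. Root the trees of $K_a$ and process their vertices from the bottom up. At a non-root vertex $v$, let $Y_v$ consist of $v$ and the descendants still connected to it. Remove the edge from $v$ to its parent if $\sum_{y\in Y_v}\deg_S(y)>\theta$. The sets $Y_v$ of removed edges are disjoint, and the degrees in $S$ sum to at most $4\Lambda M$. So the number of removed edges is at most
$$\frac{4\Lambda M}{\theta}=\frac{4MJ}{k\Lambda}\le\frac{8nJ}{\eta\Lambda}\le\frac nJ.$$

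Let $K'$ and $Z'$ be what remains of $K_a$ and $Z_a$. If $g\in K'$ joins $v$ to its parent, then $g$ is the only edge of $K'$ leaving $Y_v$. The indicator vector of $Y_v$ thus has energy at most $k\Lambda^2+\theta$ in $Z'$, and
$$c_gR_{Z'}(g)\ge\frac{k\Lambda^2}{k\Lambda^2+\theta}\ge1-\frac1J.$$

Every edge of $Z'$ lies inside a component of $F^a_j$. By Fact 2.1(d), the sum of $c_gR_{Z'}(g)$ over all edges of $Z'$ is at most $|F^a_j|$. Therefore
$$\sum_{g\in S}c_gR_{Z'}(g)\le|F^a_j|-|K'|\Big(1-\frac1J\Big)\le|F^a_j|-|K_a|+\frac{2n}J.$$
Since $R_{Z_a}\le R_{Z'}$, this proves (3.3). ∎

**Lemma 3.4.** *We have $\sum_{e\in U}z_e=O(n)$ and $|E\setminus U|\le\eta M+O(n)$.*

*Proof.* By Lemma 3.3, $\sum_{e\in E_j}w_es^i_e\le2(n_j+3n/J)$ in every round. With (3.1), this gives
$$\sum_j\sum_{e\in E_j}w_e\rho_e\le800\sum_j(n_j+3n/J)\le4000n,$$
which is the first claim. As $w_e\ge1$, it also shows that at most $4000n$ hyperedges have $\rho_e\ge1$.

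An inactive hyperedge owns cut edges of total conductance more than $1/20$. Each round therefore has at most $20\Gamma$ inactive hyperedges. So at most $400\Gamma=\eta M/(2J)$ hyperedges per class are inactive in more than $I/20$ rounds. Summing over the classes and adding $|B|\le\eta M/2+n$ gives the second claim. ∎

### 3.2 Dynamic $(1\pm\varepsilon)$-Spectral Hypersparsifier

We first keep the overestimates valid under deletions. We then obtain a fully dynamic hypersparsifier of size $\tilde O(n/\varepsilon^2)$, and finally reduce its size.

#### 3.2.1 Decremental Overestimates

Fix a class $j$ and write $d_i(v)=\deg_{G_i}(v)$. Nonzero degrees lie between $1/r$ and $6M\Lambda^2$, and the latter also bounds their sum. By the spectral gap in Lemma 2.5, there is a length $\ell=\operatorname{poly}(\log(mW),1/\eta)$ such that an $\ell$-step lazy walk in $X_i$, from any vertex, ends within total variation distance
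$$\gamma=\frac1{64\ell^2}$$
of the stationary distribution of its cluster.

An edge is *dead* once its owner has been deleted. Let $X_i^-$ be $X_i$ without its dead edges. A vertex $v$ is *intact in round $i$* if the $\ell$-step lazy walk from $v$ in the original graph $X_i$ crosses a dead edge with probability at most $\gamma$.

**Lemma 3.5.** *If $u$ and $v$ lie in the same cluster of $X_i$ and are intact in round $i$, then $R_{X_i^-}(u,v)\le3R_{X_i}(u,v)$.*

*Proof.* Assume $u\ne v$ and restrict attention to their cluster. Write $R=R_{X_i}(u,v)$ and $d=d_i$. A measure on walks defines a flow, whose value on an edge is the net mass crossing it. Let $f_u$ and $f_v$ be the flows of the $\ell$-step walks from $u$ and from $v$.

*The full flow:* Let $L$ be the Laplacian of the cluster and $D=\operatorname{diag}(d)$. Put $A=\frac12D^{-1/2}LD^{-1/2}$ and $b=D^{-1/2}(\mathbf 1_u-\mathbf 1_v)$. The eigenvalues of $A$ lie in $[0,1]$, and $R=\frac12b^\top A^+b$. Summing over the steps shows that $f_u-f_v$ is induced by the potentials $\frac12D^{-1/2}\sum_{t=0}^{\ell-1}(\mathrm{Id}-A)^tb$. Hence
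$$\|f_u-f_v\|^2=\tfrac12\,b^\top A^+\big(\mathrm{Id}-(\mathrm{Id}-A)^\ell\big)^2b\le R.$$

*Discarding walks:* The endpoint distributions of the two walks are within total variation distance $2\gamma$. Discard all walks that cross a dead edge, and let $\nu$ be the pointwise minimum of the two remaining endpoint measures. Its mass is at least $1-4\gamma$. Scale down the remaining walks, according to their endpoint, until both endpoint measures equal $\nu$.

Let $f'_u$ and $f'_v$ be the flows of everything discarded, which has mass at most $4\gamma$ on each side. Then
$$f=(f_u-f'_u)-(f_v-f'_v)$$
is a flow from $u$ to $v$ in $X_i^-$ of value at least $1-4\gamma\ge15/16$.

*The discarded flow:* By reversibility, the walk from $u$ is at $y$ at any given time with probability at most $d(y)/d(u)$. It therefore crosses an edge $g$ in a given step with probability at most $c_g/d(u)$. Let $f'_{u,t}$ be the contribution of step $t$ to $f'_u$. Then $|f'_{u,t}(g)|\le c_g/d(u)$ and $\sum_g|f'_{u,t}(g)|\le4\gamma$. By Fact 2.1(a),
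$$\|f'_{u,t}\|^2\le\frac{4\gamma}{d(u)}\le4\gamma R.$$
Thus $\|f'_u\|\le2\ell\sqrt{\gamma R}=\sqrt R/4$, and likewise for $f'_v$. It follows that $\|f\|\le\frac32\sqrt R$. Fact 2.1(c) gives $R_{X_i^-}(u,v)\le(\frac{16}{15}\cdot\frac32)^2R\le3R$. ∎

To detect vertices that are no longer intact, let $\sigma=\lceil C_1\gamma^{-1}\log(mIJ/\delta)\rceil$ for a large constant $C_1$. During preprocessing, for every class, round $i$ and vertex $v$ with $d_i(v)\ge1$, we sample $\sigma\lceil d_i(v)\rceil$ independent $\ell$-step lazy walks from $v$. We call them *probes*. Each hyperedge stores the probes that cross an edge it owns. A probe *dies* the first time a hyperedge storing it is deleted.

**Lemma 3.6.** *For a fixed deletion sequence, both of the following hold with probability at least $1-\delta/2$.*

(a) *Each hyperedge stores at most $4\sigma\ell\Lambda^2IJ$ probes.*

(b) *At all times and in every class, if $d_i(v)\ge1$ and $v$ is not intact in round $i$, then at least $d_i(v)$ probes of that round starting at $v$ have died.*

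*Proof.* (a) Fix a class and a round. At most $2\sigma d_i(v)$ probes start at each vertex $v$, and the measure $d_i$ is stationary. So the expected number of probes crossing an edge $g$ is at most $2\sigma\ell c_g$. A hyperedge owns conductance at most $\Lambda^2$ in $G_i$. By the Chernoff bound, it stores more than $4\sigma\ell\Lambda^2$ probes of this round with probability at most $e^{-\sigma/3}$.

(b) Fix a class, a round, a vertex and a prefix of the deletion sequence. The set of dead edges does not depend on the probes. If $v$ is not intact, the expected number of its dead probes exceeds $\gamma\sigma\lceil d_i(v)\rceil$. Except with probability $e^{-\gamma\sigma/8}$, at least half this many have died, which is at least $d_i(v)$.

There are at most $MIJ$ events in (a) and $(M+1)nIJ$ in (b). A union bound finishes the proof. ∎

Algorithm 2 handles deletions. Within each class, it marks some hyperedges as *retired* and gives each vertex a set of hyperedges called its *links*. Initially nothing is retired and there are no links. Retiring a hyperedge does not by itself make any edge dead.

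> **Algorithm 2: Delete($e$)**
>
> If $e\in E_j$ for some $j$, call Retire($j,e$). Then, for each probe that dies, with class $j$ and starting vertex $v$:
>
> 1. If some unretired $f\in E_j$ has center $v$, call Retire($j,f$) for one such $f$.
> 2. Call Recruit($j,v$).
>
> **Retire($j,f$).** Mark $f$ as retired, and remove it from $U_j$ if it is there. If $f$ is a link of a vertex $v$, drop this link and call Recruit($j,v$).
>
> **Recruit($j,v$).** If $v$ is a leaf of some hyperedge in $U_j$, choose such a hyperedge $f$ with the smallest $\rho_f$. Remove $f$ from $U_j$ and make it a link of $v$.

**Lemma 3.7.** *If Lemma 3.6(b) holds, then $(z_e)_{e\in U}$ are overestimates for the current hypergraph, initially and after every deletion.*

*Proof.* Fix a class $j$. Let $G^{(j)}$ be the average of $X_1^-,\dots,X_I^-$, together with one edge for each link. For a link $f$ of $v$, this is an edge $vo_f$ of conductance $1$, owned by $f$. Links are unretired, so their owners have not been deleted. By the definition of resistance,
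$$R_{X_i^-}(u,u')\le\rho\ \text{ in at least }I/3\text{ rounds}\quad\Longrightarrow\quad R_{G^{(j)}}(u,u')\le3\rho.\tag{3.4}$$

*Centers:* The center $o$ of an unretired hyperedge is intact in every round. Indeed, each hyperedge of $E_j$ with center $o$ contributes at least $1$ to $d_i(o)$. So $d_i(o)\ge1$, and there are at most $d_i(o)$ such hyperedges. If $o$ were not intact in round $i$, at least $d_i(o)$ of its probes would have died, and all these hyperedges would be retired.

*Leaves:* Let $e$ be currently in $U_j$, and let $v$ be a leaf of $e$. We claim that
$$R_{G^{(j)}}(o_e,v)\le28\rho_e.\tag{3.5}$$
Since $e$ is unretired, $o_e$ is intact in every round. If $v$ is intact in every round that is good for $(e,v)$, then Lemmas 3.2 and 3.5 and (3.4) give the bound $9\rho_e$.

Otherwise, $v$ is not intact in some good round $i$. Then $1/d_i(v)\le R_{X_i}(o_e,v)\le\rho_e<1$, so at least $d_i(v)\ge1/\rho_e$ probes starting at $v$ have died. The hyperedge $e$ has been in $U_j$ throughout. Hence every call Recruit($j,v$) succeeded and chose a hyperedge $f$ with $\rho_f\le\rho_e$. One call was made for each dead probe and one for each dropped link. So $v$ now has at least $1/\rho_e$ links.

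Consider any link $f$ of $v$. It was initially in $U_j$, so by Lemma 3.2 at least $I/3$ rounds are good for both $(e,v)$ and $(f,v)$. In these rounds, $R_{X_i}(o_e,o_f)\le2\rho_e$. Both centers are intact, so Lemma 3.5 and (3.4) give $R_{G^{(j)}}(o_e,o_f)\le18\rho_e$.

Now fix $x\in\mathbb R^V$ and write $Q=Q_{G^{(j)}}(x)$. The edges of the links of $v$ contribute at most $Q$ in total. Some link $f$ therefore satisfies $(x_v-x_{o_f})^2\le\rho_eQ$, and
$$|x_v-x_{o_e}|\le|x_v-x_{o_f}|+|x_{o_f}-x_{o_e}|\le(1+\sqrt{18})\sqrt{\rho_eQ}.$$
This proves (3.5). By the triangle inequality, any two vertices of $e$ have resistance at most $56\rho_e$ in $G^{(j)}$.

*Combining the classes:* Undo the scaling within classes and put $G=\frac13\sum_j\Lambda^jG^{(j)}$. A hyperedge $e\in E_j$ is a link of at most one vertex, so it owns conductance at most $(2w_e+\Lambda^j)/3\le w_e$. A hyperedge $e\in B$ of class $j'$ owns at most $\frac13\sum_{j\le j'-2}\Lambda^{j+2}\le\Lambda^{j'}\le w_e$. Thus $G$ is an underlying graph of the current hypergraph. For $e\in U_j$ and $u,v\in e$,
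$$w_eR_G(u,v)\le3\,\frac{w_e}{\Lambda^j}\cdot56\rho_e=z_e.\qquad∎$$

*Proof of Lemma 3.1.* With probability at least $1-\delta$, all calls to Lemma 2.5 succeed and the conclusions of Lemma 3.6 hold. Suppose first that this happens. Lemma 3.4 gives the size bounds, and Lemma 3.7 gives item 3.

*Preprocessing time:* We build at most $IJ$ graphs, each with $O(M\Lambda^2r)$ edges and $O(\sigma M\Lambda^2)$ probes of length $\ell$. For each class and vertex $v$, we also build two doubly linked lists. One holds the unretired hyperedges with center $v$. The other holds the hyperedges of $U_j$ with leaf $v$, sorted by $\rho$. All of this takes time $Mr\operatorname{poly}(\log(mW/\delta),1/\eta)$.

*Deletion time:* Recruit makes no further calls, and Retire makes at most one. So a deletion removes at most two hyperedges from $U$, plus three for each probe that dies. By Lemma 3.6(a), this is at most $2+12\sigma\ell\Lambda^2IJ$ in total. Each call updates the lists in $O(r)$ time.

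*Unsuccessful runs:* The bounds in item 1, including the running time, and the bound in Lemma 3.6(a) can be checked during preprocessing. If one is violated, we set $U=E$ and $z_e=n/M$, and afterwards remove only deleted hyperedges from $U$. Items 1 and 2 then hold for every outcome. ∎

#### 3.2.2 A Hypersparsifier of Nearly Linear Size

From now on, an *instance* is a copy of the structure of Lemma 3.1, and *step $t$* is the processing of the $t$-th update to $H$. We count a weight change in a maintained hypergraph as a deletion followed by the insertion of a new hyperedge.

**Lemma 3.8.** *In the setting of Theorem 1.1, there are $N=\tilde O(n/\varepsilon^2)$ and $\kappa=\tilde O(1)$ such that one can maintain a reweighted sub-hypergraph $H'$ of $H$ with the following guarantees. Its weight ratio is at most $mW$. Each step takes $\tilde O(r)$ time and makes at most $\kappa$ updates to $H'$. After any given step, with probability at least $1-3\delta$, $H'$ is a $(1\pm\varepsilon)$-spectral hypersparsifier of $H$ with at most $N$ hyperedges.*

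*Proof.* Let $\omega=8\lceil\log m\rceil^2$. All instances use $\eta=1/4$, failure probability $\delta/\omega$ and fresh randomness. Thus $\tau=\tilde O(1)$.

*Releases:* A hyperedge of $H$ is *released* when it is inserted, and whenever an instance removes it from its set $U$. We keep the hyperedges of $H$ in a queue ordered by last release, and in every step we also release the front one. All releases are recorded in a log indexed by steps, and we record the deletion time of each hyperedge. If $e$ was last released in step $t_e$, its *age* after step $t$ is $t-t_e$. The queue ensures that all ages are less than $m$.

*Blocks:* For each level $0\le h\le\log m$ and each positive multiple $s$ of $2^h$, *block* $(h,s)$ consists of the hyperedges that were released in steps $s-2^h+1,\dots,s$ and are present after step $s$. It has at most $m$ hyperedges and weight ratio at most $W$.

To preprocess a block, we create an instance on it, then another on the hyperedges that the first leaves uncovered, and so on. We stop as soon as fewer than $4C_0n$ hyperedges remain, possibly at once. These are the *leftovers* of the block. By Lemma 3.1, the inputs shrink by at least half each time, so a block has at most $\log m$ instances.

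Block $(h,s)$ is prepared during steps $s+1,\dots,s+2^h$. We spread the preprocessing evenly over the first half of these steps. In the second half, we replay the updates made since step $s$, two per step, passing each deletion to the instances that contain the hyperedge. For $h=0$, both parts happen in the same step. From then on the block is *up to date* and receives each deletion immediately. It is discarded after step $s+2^{h+2}$.

*Sampling:* Consider the state after step $t$. Suppose that $e$ has age in $[2^{h+1},2^{h+2})$ for some $h\ge0$, and let $s=2^h\lceil t_e/2^h\rceil$. Then $s+2^h\le t<s+2^{h+2}$. So block $(h,s)$ contains $e$ and is up to date.

If $e$ is not a leftover of this block, one of its instances initially covered $e$ with a value $z_e$. That instance still covers $e$, since otherwise $e$ would have been released after step $s\ge t_e$. We set
$$p_e=\min\{1,\max\{\lambda\omega z_e,1/m\}\},$$
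with $\lambda$ from Proposition 2.4. If $e$ is a leftover of this block, or has age $0$ or $1$, we set $p_e=1$. Each hyperedge draws a uniform *coin* from $[0,1]$ when it is inserted. It belongs to $H'$, with weight $w_e/p_e$, exactly when its coin is at most $p_e$. Since $p_e\ge1/m$, the weight ratio of $H'$ is at most $mW$.

*Update time:* In any step, each level has at most four blocks, so there are at most $\omega$ instances. Each handles at most two deletions. A step therefore has at most $P=2+2\omega\tau=\tilde O(1)$ releases. Releases are never passed to instances as deletions, so they trigger no further releases.

A block of level $h$ has at most $P2^h$ hyperedges. Its preprocessing takes $\tilde O(2^hr)$ time, which is $\tilde O(r)$ per step. The value $p_e$ changes only when $e$ is released or its age becomes a power of two. There are $O(P\log m)$ such hyperedges per step, and we find them in the log. This gives $\kappa=O(P\log m)$ and the time bound.

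*Guarantees:* The input of an instance does not depend on its own randomness, and its deletions are fixed by the adversary. So after a given step, all up-to-date instances hold overestimates with probability at least $1-\delta$. By Lemma 2.3, the numbers $\omega z_e$ are then overestimates for $H$. The probabilities $p_e$ do not depend on the coins, so Proposition 2.4 applies. Finally,
$$\sum_ep_e\le\lambda\omega^2C_0n+1+O(n\log m)+2P=\tilde O(n/\varepsilon^2).$$
The Chernoff bound gives the size bound with probability at least $1-\delta$. ∎

#### 3.2.3 The Fully Dynamic Algorithm

The size in Lemma 3.8 is too large because many instances contribute to it. However, $H'$ is small enough that we can periodically build a single instance on all of it.

*Proof of Theorem 1.1.* Run Lemma 3.8 with accuracy $\varepsilon/3$, and let $\lambda$ be as in Proposition 2.4 for this accuracy. Put $\beta=\lceil n/\varepsilon^2\rceil$, and increase $N$ if necessary so that $N\ge\beta$. We create further instances on sub-hypergraphs of $H'$, with fresh randomness, weight ratio $mW$ and $\eta=\beta/(4N)$. Since $1/\eta=\tilde O(1)$, they have $\tau=\tilde O(1)$. Let
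$$T=\Big\lfloor\frac{\beta}{\tau\kappa}\Big\rfloor.$$

*Small inputs:* If $T=0$, then $\beta$ and $N$ are $\tilde O(1)$. After every step we create a new instance on $H'$ and sample with probabilities $\min\{1,\lambda z_e\}$, keeping all uncovered hyperedges. If $H'$ has fewer than $n$ hyperedges we output $H'$ instead, and if it has more than $N$ we output the empty hypergraph. This takes $\tilde O(r)$ time and makes $\tilde O(1)$ changes. The sampling probabilities sum to $O(\lambda n)$, so Proposition 2.4 and the Chernoff bound give the guarantees with failure probability $O(\delta)$.

Assume from now on that $T\ge1$. Then $N/T\le2N\tau\kappa/\beta=\tilde O(1)$.

*Schedule:* After every step $s\ge0$ divisible by $T$, we start an instance. It passes through five periods of $T$ steps each.

1. We scan the list of hyperedges that were in $H'$ after step $s$ and copy at most $N$ of them, skipping any that are deleted before we reach them. We then preprocess the copy. If it has fewer than $n$ hyperedges, the instance covers nothing.
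2. We replay the deletions made to $H'$ since step $s$, at twice their original speed. From then on the instance receives deletions immediately.
3. We *switch on* the instance for its hyperedges, $\lceil N/T\rceil$ per step.
4. The instance stays on for all its hyperedges.
5. We switch it off for $\lceil N/T\rceil$ hyperedges per step, and then discard it.

For a hyperedge $e$ of $H'$, let $q_e$ be the minimum of $1$ and the values $3\lambda z_e$ of the instances that currently cover $e$ and are on for $e$. Each hyperedge draws a new coin when it enters $H'$. It belongs to $\tilde H$, with its weight in $H'$ divided by $q_e$, exactly when this coin is at most $q_e$.

*Update time:* There are at most five of these instances at a time. Preprocessing costs $O(\tau Nr/T)=\tilde O(r)$ per step, and deletions cost $O(\kappa\tau r)=\tilde O(r)$ per step. At most $O(\kappa\tau+N/T)=\tilde O(1)$ values $q_e$ change in a step, and each is recomputed in constant time. This also bounds the number of changes to $\tilde H$.

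*Approximation:* Fix a step $t$ and condition on all randomness used in Lemma 3.8. The updates to $H'$ are then fixed, so Lemma 3.1 applies to the new instances. At most three of them are in periods 3–5, and these are up to date. With probability at least $1-3\delta$, they all hold overestimates.

The values $q_e$ do not depend on the new coins. By Lemma 2.3 and Proposition 2.4, $\tilde H$ is then a $(1\pm\varepsilon/3)$-spectral hypersparsifier of $H'$, except with probability $\delta$. By Lemma 3.8, the same holds for $H'$ and $H$, except with probability $3\delta$. It remains to note that $(1+\varepsilon/3)^2\le1+\varepsilon$ and $(1-\varepsilon/3)^2\ge1-\varepsilon$.

*Size:* If $t\le3T$, then $H'$ has at most $3T\kappa\le3\beta$ hyperedges. Otherwise, let $s$ be the starting step of the instance in period 4. It is determined by $t$. So with probability at least $1-3\delta$, $H'$ had at most $N$ hyperedges after step $s$, and all of them that are still present were copied.

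In that case, a hyperedge of $H'$ not covered by this instance is of one of three kinds:

- It was uncovered at preprocessing. There are at most $\eta N+C_0n\le\beta+C_0n$ of these.
- It entered $H'$ after step $s$. There are at most $4T\kappa\le4\beta$ of these.
- It was removed from $U$. There are at most $4T\kappa\tau\le4\beta$ of these.

Consequently,
$$\sum_eq_e\le3\lambda C_0n+9\beta+C_0n=O(\lambda n).$$
As $\lambda\ge\log(1/\delta)$, the Chernoff bound shows that $\tilde H$ has $O(\lambda n)$ hyperedges, except with probability $\delta$.

The total failure probability is $O(\delta)$. Dividing $\delta$ by a constant completes the proof. ∎

*Proof of Corollary 1.2.* Group the hyperedges by $\lfloor\log w_e/\log m\rfloor$ and keep the nonempty groups in a search tree. Run Theorem 1.1 on each nonempty group, with weight ratio $m$ and failure probability $\delta/m$, and output the union. An update affects one group and takes time $r\operatorname{polylog}m$. At any time there are at most $\min\{m,\,2+\log W/\log m\}$ nonempty groups. With probability at least $1-\delta$, each has a hypersparsifier of size $O(n\varepsilon^{-2}\log m\log r)$. Since energies add over the groups, the union is a hypersparsifier of $H$. ∎

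## A Sampling by Overestimates

We use two published inequalities. The first is stated for norms in [Lee23], and extends to seminorms by taking limits.

**Lemma A.1 ([Lee23, Lemma 2.12]).** *Let $N_1,\dots,N_M$ be seminorms on $\mathbb R^n$, and let $\mathcal K$ be a subset of the Euclidean unit ball. For a standard Gaussian vector $g$, put $a_1=\mathbb E\max_eN_e(g)$ and $a_2=\max_e(\mathbb E N_e(g)^2)^{1/2}$. For independent uniform signs $\chi_e$,*
$$\mathbb E\sup_{y\in\mathcal K}\sum_e\chi_eN_e(y)^2\le O\big(a_1+a_2\sqrt{\log n}\big)\cdot\sup_{y\in\mathcal K}\Big(\sum_eN_e(y)^2\Big)^{1/2}.$$

**Lemma A.2 (Talagrand's inequality, see [KR05]).** *Let $Y_e(\cdot)$ be independent, centered, separable random processes with $|Y_e(y)|\le b$ and $\sum_e\operatorname{Var}Y_e(y)\le v$ for all $y$. Let $\Delta=\sup_y|\sum_eY_e(y)|$. With probability at least $1-\delta$,*
$$\Delta\le2\,\mathbb E\Delta+O\big(\sqrt{v\log(1/\delta)}+b\log(1/\delta)\big).$$

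*Proof of Proposition 2.4.* Only hyperedges with $p_e<1$ contribute to the error, and all sums below range over them. Let $L$ be the Laplacian of the underlying graph. Define
$$\mathcal K=\{L^{1/2}x:Q_H(x)\le1\},\qquad N_e(y)=\sqrt{w_e/p_e}\,\max_{u,v\in e}\big|\langle L^{+/2}(\mathbf 1_u-\mathbf 1_v),y\rangle\big|.$$
Since $x^\top Lx\le Q_H(x)$, the set $\mathcal K$ lies in the unit ball. The vertices of $e$ are at finite resistance from each other, so $p_eN_e(L^{1/2}x)^2$ is the contribution of $e$ to $Q_H(x)$. Let $\xi_e$ indicate that $e$ is kept, and put
$$\Delta=\sup_{y\in\mathcal K}\Big|\sum_e(\xi_e-p_e)N_e(y)^2\Big|.$$
Then $|Q_{\tilde H}(x)-Q_H(x)|\le\Delta\,Q_H(x)$ for all $x$, and it suffices to show $\Delta\le\varepsilon/2$.

Each $N_e$ is a maximum of at most $r^2$ absolute values of linear forms. Each form has norm at most $\lambda^{-1/2}$, because $p_e\ge\lambda z_e$. Over all hyperedges, the forms have at most $n^2$ different directions. Hence $a_1=O(\sqrt{\log n/\lambda})$ and $a_2=O(\sqrt{\log r/\lambda})$.

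On $\mathcal K$ we have $\sum_e\xi_eN_e(y)^2\le1+\Delta$. Symmetrize, use $0\in\mathcal K$ to drop the absolute value, and apply Lemma A.1 to the kept hyperedges. With Jensen's inequality, this gives
$$\mathbb E\Delta\le4\,\mathbb E\sup_{y\in\mathcal K}\sum_e\chi_e\xi_eN_e(y)^2\le O\Big(\sqrt{\frac{\log n\log r}{\lambda}}\Big)\sqrt{1+\mathbb E\Delta}.$$
For large $C$, it follows that $\mathbb E\Delta\le\varepsilon/8$.

On $\mathcal K$ we also have $N_e(y)^2\le1/\lambda$ and $\sum_ep_eN_e(y)^4\le1/\lambda$. Lemma A.2 with $b=v=1/\lambda$ now gives $\Delta\le\varepsilon/2$ with probability at least $1-\delta$. ∎
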